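\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}_p}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From Moving Greene--Wu Kernels to Optimal Gradient Estimation over Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a complete $n$-dimensional Riemannian manifold, Wang, Huang and Li obtained from the Greene--Wu convolution a gradient estimator whose bias at step length $r$ is at most $nLr/2$ for $L$-smooth functions. With $m$ function values at noise level $\sigma$, this bound leads to a mean squared error of order $n^2L\sigma/\sqrt m$. Coordinate differences give $n^{3/2}L\sigma/\sqrt m$. We show that, for $m\ge 6n^3\log_2n$, the optimal order among methods that see the manifold through its exponential map is
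\[
 n(\log n)^{3/2}\,L\sigma/\sqrt m .
\]
The upper bound needs no curvature assumption. The logarithmic factor is absent on flat manifolds, and is necessary under every positive bound on the absolute sectional curvature. For the original estimator, we replace $n/2$ by the best possible constant, which is asymptotic to $\sqrt{n/(2\pi)}$, and we determine how its worst bias depends on the curvature.
\end{abstract}

\section{Introduction}

In many learning problems the parameters lie on a curved space, and the objective can be evaluated but not differentiated. A natural tool for such problems is the Greene--Wu (GW) convolution \cite{GW}, which averages a function $f$ against a kernel $\kappa$ on the tangent space:
\begin{equation}
 \widehat f(p)=\int_{T_p\M}f(\Exp_p(x))\,\kappa(x)\,dx. \tag{GW}
\end{equation}
Starting from (GW), Wang, Huang and Li \cite{WHL} studied the spherical estimator
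\begin{equation}\label{eq:est}
 \frac n{2r}\big(f(\Exp_p(rv))-f(\Exp_p(-rv))\big)v,
\end{equation}
where $v$ is uniform on the unit sphere $\Sp\subset T_p\M$. Their gradient estimation theorem \cite[Theorem 4, with $r=\alpha\mu$]{WHL} says that the bias $b(r)$ of \eqref{eq:est} satisfies
\begin{equation}\label{eq:old}
 \|b(r)\|\le nLr/2
\end{equation}
for every geodesically $L$-smooth $f$ on every complete $n$-dimensional manifold. In Euclidean space the factor $n$ is unnecessary. So \textit{how much bias does curvature really cause?} (\textbf{Q1})

We show that the best constant in \eqref{eq:old} is not $n/2$ but
\[
 c_n=\frac{n\,\Gamma(n/2)}{2\sqrt\pi\,\Gamma((n+1)/2)}\sim\sqrt{\frac n{2\pi}}
\]
(Theorem \ref{thm:const}). We also find the worst bias, up to absolute constants, for all values of the dimension, the step length, the curvature bound and the gradient bound (Theorem \ref{thm:curv}).

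A shorter step lowers the bias but amplifies the noise in the function values. Behind \eqref{eq:old} there is therefore a second question: \textit{how accurately can a Riemannian gradient be estimated from noisy values?} (\textbf{Q2}) Our main result, Theorem \ref{thm:main}, states that for $m\ge6n^3\log_2n$,
\[
 \mathcal R_K\asymp\frac{n(\log n)^{3/2}L\sigma}{\sqrt m}\quad(0<K\le\infty),
 \qquad
 \mathcal R_0\asymp\frac{nL\sigma}{\sqrt m},
\]
where
\begin{enumerate}
\item $m$ is the number of queries to $f\circ\Exp_p$, and $\sigma$ is the noise level;
\item $\mathcal R_K$ is the minimax mean squared error over $L$-smooth functions on complete manifolds with sectional curvature in $[-K,K]$;
\item $\asymp$ hides absolute constants only.
\end{enumerate}
The upper bound comes from moving the GW kernel in response to the data. This replaces the factor $n$ in \eqref{eq:old} by $O(\sqrt{\log n})$, at the price of $O(\log n)$ queries per direction.

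\subsection*{Related Works}

In Euclidean space, \eqref{eq:est} is the two-point form of the estimator of Flaxman, Kalai and McMahan \cite{FKM}, and its bias is at most $\frac n{n+1}Lr$ \cite{FW}. Berahas et al.\ \cite{BCCS} compare it with coordinate differences, and Alabdulkareem and Honorio \cite{AH} prove information-theoretic lower bounds for noisy gradient estimation.

On manifolds, Li, Balasubramanian and Ma \cite{LBM} analyze Gaussian sampling, and Taminiau, Massart and Grapiglia \cite{TMG} study finite differences. Wang et al.\ \cite{WTHWS} use homogeneity of the manifold to estimate the gradient of a smoothed function without bias. Ma and Huang \cite{MH} bound the mean squared error of \eqref{eq:est} under bounds on the curvature and on the third and fourth derivatives of $f$. Under $L$-smoothness alone, the best earlier rate we know of is that of coordinate differences (Section \ref{sec:prev}).

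Our proofs borrow several ideas. The rule for moving the kernel is a discrete form of F\"ollmer's pathwise It\^o formula \cite{Fol}, and we combine it with the descent argument for biased stochastic gradients \cite{AS}. Lattimore and Hao \cite{LH} showed, for bandit phase retrieval, that adaptive queries can save a factor of nearly $\sqrt n$ by building on weak early information. Hiding a linear function in a thin band is a known device for lower bounds \cite{SV}, and we use the method of mixtures as in \cite{APS}.

\section{Preliminaries and Conventions}

\subsection*{Preliminaries for Riemannian Geometry}

Throughout, $\M$ is a complete Riemannian manifold of dimension $n\ge2$, and $p\in\M$.

\begin{definition}
A $C^1$ function $f$ on $\M$ is $L$-smooth if, for every geodesic segment of length $t$, the parallel transport of $\grad f$ from one end differs from $\grad f$ at the other end by at most $Lt$.
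\end{definition}

This is the notion used in \cite[Proposition 2]{WHL}. For smooth $f$, it means that the Hessian has operator norm at most $L$.

Some of our examples are warped products \cite{BO}. Given a smooth odd function $a$ on $\R$, let $\phi(s)=\exp\int_0^sa$. Equip $\R\times\R^{n-1}$ with the complete metric $ds^2+\phi(s)^2\|dy\|^2$, and let $p$ be the origin. The following facts are standard.
\begin{itemize}
\item Each sectional curvature is a convex combination of $-\phi''/\phi=-(a'+a^2)$ and $-a^2$.
\item The Hessian of a function $u(s)$ has eigenvalues $u''$ and $au'$.
\item For $v\in\Sp$, the first coordinate $s=s_v(t)$ of $\Exp_p(tv)$ is odd in $v_1$ and satisfies
\begin{equation}\label{eq:geo}
 \ddot s=a(s)(1-\dot s^2),\qquad 1-\dot s^2=(1-v_1^2)/\phi(s)^2 .
\end{equation}
\end{itemize}
If $\phi$ is convex, the manifold is Hadamard and $\phi\ge1$, so that $\dot s\ge v_1$ whenever $v_1>0$.

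\subsection*{Notations and Conventions}

\begin{itemize}
\item We identify $T_p\M$ with $\R^n$ through an orthonormal basis $e_1,\dots,e_n$, and write
\[
 g=\grad f|_p,\qquad F=f\circ\Exp_p,\qquad h(x)=F(x)-F(0)-\ip gx .
\]
For $v\in\Sp$, the function $t\mapsto h(tv)$ has an $L$-Lipschitz derivative. Hence
\begin{equation}\label{eq:rem}
 |h(x)|\le L\|x\|^2/2\qquad\text{for all }x\in\R^n .
\end{equation}
\item The bias of \eqref{eq:est} is $b(r)=\frac nr\E[h(rv)v]$, because $\E[vv^\top]=I/n$. Note that $c_n=\frac n2\E|v_1|\le\sqrt n/2$.
\item $C$ and $c$ are positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\nabla$ denotes Euclidean derivatives.
\item We fix a smooth even cutoff $\eta:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. We put $\psi(t)=\sinh t-t$.
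\end{itemize}

\section{The Greene--Wu Convolution with a Moving Kernel}

For $\varrho>0$, let $\bar h_\varrho(x)$ be the average of $h$ over the ball of radius $\varrho$ about $x$, and let
\[
 U_\varrho(z,\Sigma)=\E_{x\sim\mathcal N(z,\Sigma)}\,\bar h_\varrho(x).
\]
Then $f(p)+\ip gz+U_\varrho(z,\Sigma)$ is the convolution (GW) for a kernel centered at $z$.

\subsection{First Order Properties}

As in \cite{FKM}, the divergence theorem gives
\begin{equation}\label{eq:stokes}
 \nabla\bar h_\varrho(x)=\frac n{2\varrho}\,\E_{v\sim\Sp}\big[(h(x+\varrho v)-h(x-\varrho v))v\big].
\end{equation}
By \eqref{eq:rem}, this grows at most quadratically in $x$, so $\nabla_zU_\varrho=\E\nabla\bar h_\varrho(x)$. Together with a classical Jacobi field estimate, \eqref{eq:stokes} yields the following bound.

\begin{proposition}\label{prop:jacobi}
If the sectional curvature of $\M$ lies in $[-K,K]$ and $f$ is $L$-smooth, then for all $t>0$,
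\[
 \|b(t)\|\le Lt+(\|g\|+Lt)\frac{\psi(\sqrt Kt)}{\sqrt Kt},
\]
where the last fraction is $0$ if $K=0$.
\end{proposition}

\begin{proof}
Let $A(x)$ be the differential of $\Exp_p$ at $x$, followed by parallel transport back to $p$ along the radial geodesic. For a unit vector $v$, the matrix $W(t)=tA(tv)$ solves the Jacobi equation
\[
 W(t)=tI-\int_0^t(t-\tau)R(\tau)W(\tau)\,d\tau,\qquad\|R(\tau)\|\le K .
\]
Iterating gives $\|W(t)-tI\|\le\sum_{k\ge1}K^kt^{2k+1}/(2k+1)!$. Hence $\|A(x)-I\|\le\psi(\sqrt Kt)/(\sqrt Kt)$ for $\|x\|\le t$.

Let $X(x)$ be $\grad f|_{\Exp_p(x)}$ transported back to $p$, so that $\|X(x)-g\|\le L\|x\|$. Then $\nabla h=(X-g)+(A-I)^\top X$. By \eqref{eq:stokes}, $b(t)$ is the average of $\nabla h$ over the ball of radius $t$.
\end{proof}

\subsection{Second Order Properties}

If we move the center of the kernel by $\delta$ and remove $\delta\delta^\top$ from its covariance, the second order terms cancel.

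\begin{lemma}\label{lem:ito}
Assume \eqref{eq:rem}. Let $\omega=\varrho/\sqrt n$, $\|z\|\le\varrho$ and $2\omega^2I\preceq\Sigma\preceq3\omega^2I$. Then $U=U_\varrho$ satisfies $|U(z,\Sigma)|\le CL\varrho^2$ and $\|\nabla_zU(z,\Sigma)\|\le CL\varrho^2/\omega$. If $\|\delta\|\le\omega$, then
\[
 \big|U(z+\delta,\Sigma-\delta\delta^\top)-U(z,\Sigma)-\ip{\nabla_zU(z,\Sigma)}\delta\big|\le CL\varrho^2(\|\delta\|/\omega)^3 .
\]
\end{lemma}

\begin{proof}
Consider first the larger range $\|z\|\le2\varrho$, $\omega^2I\preceq\Sigma\preceq3\omega^2I$. Write $x\sim\mathcal N(z,\Sigma)$ as $z+\omega\zeta+\zeta'$, with independent $\zeta\sim\mathcal N(0,I)$ and $\zeta'\sim\mathcal N(0,\Sigma-\omega^2I)$. For a unit vector $e$, differentiating the density of $\zeta$ gives
\[
 \partial_e^kU=\omega^{-k}\,\E\big[\bar h_\varrho(x)\,\mathrm{He}_k(\ip\zeta e)\big],
\]
where $\mathrm{He}_k$ is the $k$-th Hermite polynomial. We have $|\bar h_\varrho(x)|\le\frac L2(\|x\|^2+\varrho^2)$ and $\E\|x\|^4\le C\varrho^4$. The Cauchy--Schwarz inequality therefore gives $|\partial_e^kU|\le CL\varrho^2\omega^{-k}$ for $0\le k\le4$.

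Now let $\varphi(t)=U(z+t\delta,\Sigma-t^2\delta\delta^\top)$. For $t\in[0,1]$ the argument stays in the larger range. By the heat equation,
\[
 \varphi'(t)=(\partial_\delta-t\partial_\delta^2)U,\qquad
 \varphi''(t)=(-2t\partial_\delta^3+t^2\partial_\delta^4)U .
\]
Taylor's theorem finishes the proof.
\end{proof}

\section{Sharp Bias Bounds over Riemannian Manifolds}

The next two theorems answer \textbf{(Q1)}.

\begin{theorem}\label{thm:const}
For every complete $\M$, every $L$-smooth $f$ and every $r>0$, one has $\|b(r)\|\le c_nLr$. For any fixed $n\ge2$ and $L,r,K>0$, the constant $c_n$ cannot be lowered, even among Hadamard manifolds with sectional curvature in $[-K,0]$.
\end{theorem}

\begin{proof}
For a unit vector $e$, \eqref{eq:rem} gives $\ip{b(r)}e\le\frac nr\cdot\frac{Lr^2}2\,\E|\ip ve|=c_nLr$.

For sharpness, let $\delta,w>0$ and take the warped product with
\[
 \phi(s)=1+\delta\big(\sqrt{s^2+w^2}-w\big),\qquad f=\frac L\delta\int_0^s\phi .
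\]
Its curvature lies in $[-\max\{\delta/w,\delta^2\},0]$. For each $w$, this is contained in $[-K,0]$ once $\delta$ is small. The Hessian of $f$ is $Ls/\sqrt{s^2+w^2}$ times the metric, so $f$ is $L$-smooth. Since $s_v(t)$ has the sign of $v_1$ and $|s_v(t)|\ge|v_1|t$, Taylor's formula gives
\[
 \ip{b(r)}{e_1}\ge\frac{nL}r\,\E\left[|v_1|\int_0^r(r-t)\frac{|v_1|t}{\sqrt{v_1^2t^2+w^2}}\,dt\right].
\]
The right side tends to $c_nLr$ as $w\to0$.
\end{proof}

In this example, a large gradient makes up for a small curvature. To describe the trade-off, let $\mathcal B$ be the supremum of $\|b(r)\|$ over complete $n$-manifolds with sectional curvature in $[-K,K]$ and $L$-smooth functions with $\|g\|\le G$.

\begin{theorem}\label{thm:curv}
For $n\ge2$, $L,r,K>0$ and $G\ge0$, put
\[
 \rho=\sqrt Kr,\qquad Z=\Big(1+\frac G{Lr}\Big)\frac{\rho\,\psi(\rho)}{\sqrt n},\qquad
 \theta=\min\Big\{1,\frac{\log(1+\sqrt Z)}\rho\Big\}.
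\]
Then $\mathcal B\asymp Lr(1+\sqrt n\,\theta^2)$, and the lower bound holds on Hadamard manifolds. In particular,
\[
 \mathcal B\asymp\min\{\sqrt nLr,\ Lr+GKr^2\}\qquad\text{when }Kr^2\le1 .
\]
\end{theorem}

\begin{proof}
After rescaling the metric and $f$, we may assume $L=r=1$. Put $G_1=1+G$ and $\ell=\log(1+\sqrt Z)$. The last claim follows from the first, since for $\rho\le1$ one has $\psi(\rho)\asymp\rho^3$ and $\theta^2\asymp\min\{1,Z/\rho^2\}$.

\emph{Upper bound.} If $\theta>1/4$, Theorem \ref{thm:const} suffices. Otherwise $\rho\theta=\ell$. The curve $B(t)=tb(t)=n\E[h(tv)v]$ has a $\sqrt n$-Lipschitz derivative, because $n\E|v_1|\le\sqrt n$. Hence
\[
 \|B(1)-2B(1-2\theta)+B(1-4\theta)\|\le4\sqrt n\,\theta^2 .
\]
Since $\psi'\ge\psi$ on $[0,\infty)$, we have $\psi(\rho t)\le e^{-2\ell}\psi(\rho)$ for $0\le t\le1-2\theta$. For such $t$, Proposition \ref{prop:jacobi} gives
\[
 \|B(t)\|\le1+\sqrt n\,Ze^{-2\ell}/\rho^2\le1+\sqrt n\,\theta^2,
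\]
where we used $\sqrt Z/(1+\sqrt Z)\le\ell$. Thus $\|b(1)\|\le3+7\sqrt n\,\theta^2$.

\emph{The example.} Choose a smooth odd $\Theta$ with $0\le\Theta'\le1$, $|\Theta|\le1/G_1$, and $\Theta(t)=t$ for $|t|\le1/(2G_1)$. Take the warped product with $a(s)=\Theta(\rho\tanh\rho s)$. Then $a'\ge0$ and $a'+a^2\le\rho^2$, so the curvature lies in $[-K,0]$. Let
\[
 f=G_1s-s\,\eta\big(4\sqrt{s^2+\|y\|^2}\big),\qquad\text{so that } g=Ge_1 .
\]
The first term has Hessian of norm $G_1|a|\le1$. The second has Euclidean gradient and Hessian of norm at most $C$. For a unit vector $(\dot s,\dot y)$, the Euclidean norm is at most $1$, and the Christoffel term $(-a\phi^2\|\dot y\|^2,2a\dot s\dot y)$ has Euclidean norm at most $2$. So $f$ is $C$-smooth with $C\ge1$. As we may divide $f$ by $C$, it suffices to bound its bias from below.

Since $\phi\le e^{|s|}$, the support of the second term lies within distance $e^{1/2}/2<1$ of $p$. Geodesics of a Hadamard manifold minimize distance, so
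\begin{equation}\label{eq:lb1}
 \ip{b(1)}{e_1}=1+nG_1\,\E\big[(s_v(1)-v_1)v_1\big].
\end{equation}

\emph{Deflection of the geodesics.} Let $v_1>0$, $t\in[0,1]$ and $q=v_1\sinh\rho t$. As long as $\rho\tanh\rho s\le1/(2G_1)$, we have $\phi=\cosh\rho s$, and \eqref{eq:geo} gives $\sinh\rho s=q$. Afterwards $a(s)\ge1/(2G_1)$. Therefore
\[
 a(s_v(t))\ge\min\Big\{\frac{\rho q}{\sqrt{1+q^2}},\frac1{2G_1}\Big\}\ge\frac12\min\Big\{\rho q,\frac1{G_1}\Big\}.
\]
The second inequality is clear if $q\le\sqrt3$. If $q>\sqrt3$, then $\rho>1$ and $\rho q/\sqrt{1+q^2}>1/2$.

Now $s_v(1)-v_1=\int_0^1(1-t)\ddot s\,dt$ and $1-\dot s^2\ge e^{-2}(1-v_1^2)$. Put $\xi=\sqrt n|v_1|$, and use $\min\{\xi u,1\}\ge\min\{\xi,1\}\min\{u,1\}$ for $u\ge0$. Then \eqref{eq:lb1} yields
\[
 \ip{b(1)}{e_1}\ge1+\frac{\sqrt n}{2e^2}\,\E\big[\xi\min\{\xi,1\}(1-v_1^2)\big]\,\mathcal I,\qquad
 \mathcal I=\int_0^1\tau\min\Big\{\frac{Z\sinh(\rho(1-\tau))}{\psi(\rho)},1\Big\}d\tau .
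\]
The expectation is positive for each $n\ge2$. It has a positive lower limit, because $\sqrt nv_1$ converges in law to a standard Gaussian. Hence it is at least $c$.

It remains to show that $\mathcal I\ge\theta^2/32$. Let $\tau_0=\min\{1,1/\rho\}$. We have $\psi(\rho)\le\rho^2\tau_0^2\sinh\rho$, and $\sinh(\rho(1-\tau))\ge\frac12e^{-\rho\tau}\sinh\rho$ for $\tau\le1/2$. So
\[
 \mathcal I\ge\int_0^{1/2}\tau\min\Big\{\frac{Ze^{-\rho\tau}}{2\rho^2\tau_0^2},1\Big\}d\tau .
\]
If $\theta\le\tau_0$, the inequality $Z\ge\rho^2\theta^2$ shows that the minimum is at least $\theta^2/(4\tau_0^2)$ on $[0,\tau_0/2]$. If $\theta>\tau_0$, then $\rho\tau_0=1$ and $\ell\ge\rho\theta>1$. In that case $Z\ge e^{2\ell}/4$, and the minimum is at least $1/2$ on $[0,\theta/2]$. Both cases give the claim.
\end{proof}

\subsection{Comparison with Previous Methods}\label{sec:prev}

With the normalization $r=\sqrt n\mu$, \cite{WHL} improves the bound $(n+3)^{3/2}L\mu/2$ of \cite{LBM} to $n^{3/2}L\mu/2$. Theorem \ref{thm:const} gives at most $nL\mu/2$.

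\begin{remark}
Suppose the function values carry noise of variance $\sigma^2$, and we average $m/2$ copies of \eqref{eq:est}. The noise contributes $n^2\sigma^2/(mr^2)$ to the mean squared error. Balancing this against the square of \eqref{eq:old} gives the order $n^2L\sigma/\sqrt m$, while Theorem \ref{thm:const} gives $n^{3/2}L\sigma/\sqrt m$. Coordinate differences also attain the latter order, since by \eqref{eq:rem} their usual bias bound $\sqrt nLr/2$ \cite{BCCS} holds on every manifold. Theorem \ref{thm:const} is sharp, so further progress needs a new estimator.
\end{remark}

\section{Estimating Gradient from Noisy Values}

An estimator knows $n$, $m$ and $L,\sigma>0$. It chooses at most $m$ points $x\in\R^n$, adaptively and possibly at random, receives $Y(x)=F(x)+\xi$ for each, and outputs $\widehat g\in\R^n$. Given the query and everything before it, the noise $\xi$ has mean zero and fourth moment at most $3\sigma^4$. Independent $\mathcal N(0,\sigma^2)$ noise is an example. Like \eqref{eq:est}, the estimator has no other information about $\M$. For $K\in[0,\infty]$, define
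\[
 \mathcal R_K=\inf_{\text{estimators}}\ \sup\ \E\|\widehat g-g\|^2 .
\]
The supremum is over complete $n$-manifolds with sectional curvature in $[-K,K]$, points $p$ with an orthonormal basis, $L$-smooth functions and admissible noise.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $m\ge6n^3\log_2n$. Then, with absolute constants,
\[
 \mathcal R_K\asymp\frac{n(\log n)^{3/2}L\sigma}{\sqrt m}\quad\text{for every }K\in(0,\infty],
 \qquad\text{and}\qquad\mathcal R_0\asymp\frac{nL\sigma}{\sqrt m}.
\]
The lower bounds hold for all $m\ge1$.
\end{theorem}

The flat case follows from standard arguments and is included for comparison. We give the algorithm and its analysis, then two lemmas for the lower bound, and then the proof of Theorem \ref{thm:main}.

\subsection{Estimating Gradient from Noisy Values: an Algorithm}

Algorithm \ref{alg} runs \eqref{eq:est} at dyadic step lengths from about $r/\sqrt n$ up to $r$. The shortest step has small bias but large noise. Two consecutive steps use the same direction, so $g$ cancels in the difference of their quotients. This difference moves the kernel of the longer step to places where, on average, its bias is not much larger than that of the shorter step.

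\begin{algorithm}[ht]
\caption{Gradient estimation with moving kernels}\label{alg}
\textbf{Parameters:} $J=\lceil\log_4n\rceil$, $N=\lfloor m/(2J+3)\rfloor$, $r^2=n\sigma/(L\sqrt N)$, $r_j=2^{j-J}r$, $\omega_j=r_j/\sqrt n$.

\textbf{Initialization:} Set $z_{j,0}=0$ and $Q_{j,0}=0$ for $1\le j\le J$, and $\widetilde g=\sum_i\frac{Y(re_i)-Y(-re_i)}{2r}e_i$.

\textbf{For} $t=0,\dots,N-1$:
\begin{enumerate}
\item Independently sample $v_t\sim\Sp$ and $x_{j,t}\sim\mathcal N(z_{j,t},3\omega_j^2I-Q_{j,t})$ for $1\le j\le J$. Set $x_{0,t}=0$.
\item For $0\le j\le J$, compute $q_{j,t}=\big(Y(x_{j,t}+r_jv_t)-Y(x_{j,t}-r_jv_t)\big)/(2r_j)$.
\item For $1\le j\le J$, let
\[
 \delta_{j,t}=\frac{r_j^2}{60\sigma\sqrt N}(q_{j-1,t}-q_{j,t})v_t,\qquad z'=z_{j,t}+\delta_{j,t},\qquad Q'=Q_{j,t}+\delta_{j,t}\delta_{j,t}^\top .
\]
If $\|z'\|\le r_j$ and $\|Q'\|\le\omega_j^2$, set $(z_{j,t+1},Q_{j,t+1})=(z',Q')$. Otherwise \emph{reset} this pair to $(0,0)$.
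\end{enumerate}
\textbf{Output:} $\widehat g=\widetilde g+\frac nN\sum_t\big(q_{J,t}-\ip{\widetilde g}{v_t}\big)v_t$.
\end{algorithm}

The condition $m\ge6n^3\log_2n$ ensures that $N\ge n^3$. The number of queries is $2n+2(J+1)N\le m$.

\subsection{Estimating Gradient from Noisy Values: Analysis}

\begin{theorem}\label{thm:alg}
Let $m\ge6n^3\log_2n$. On every complete $\M$ and for every $L$-smooth $f$, Algorithm \ref{alg} satisfies
\[
 \|\E\widehat g-g\|^2\le\E\|\widehat g-g\|^2\le CL^2r^2\log n\le\frac{Cn(\log n)^{3/2}L\sigma}{\sqrt m}.
\]
\end{theorem}

The proof uses the geometry only through \eqref{eq:rem}. It therefore applies to any retraction for which \eqref{eq:rem} holds.

\begin{proof}
Let $\mathcal F_t$ be the history before round $t$. Define
\[
 \epsilon_{j,t}=q_{j,t}-\ip g{v_t},\qquad
 \beta_{j,t}=\E[n\epsilon_{j,t}v_t\mid\mathcal F_t],\qquad
 \mathcal E_j=\frac1N\sum_t\E\|\beta_{j,t}\|^2 .
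\]
We have $\beta_{0,t}=b(r_0)$ and $\sqrt nr_0\le r$, so Theorem \ref{thm:const} gives $\mathcal E_0\le L^2r^2/4$. For $j\ge1$, \eqref{eq:stokes} gives
\begin{equation}\label{eq:beta}
 \beta_{j,t}=\nabla_zU_{r_j}(z_{j,t},3\omega_j^2I-Q_{j,t}).
\end{equation}

\emph{Step 1: moments.} Let $\|\cdot\|_4$ denote the $L^4$ norm conditional on $\mathcal F_t$ and $v_t$. We have $\|x_{j,t}\|^2\le2r_j^2+6\omega_j^2\|\zeta\|^2$ for a standard Gaussian vector $\zeta$. Since $\E\zeta_1^8=105$, this gives $\big\|\|x_{j,t}\|^2\big\|_4\le23r_j^2$. By \eqref{eq:rem} and $Lr^2\le\sigma$,
\begin{equation}\label{eq:eps}
 \|\epsilon_{j,t}\|_4\le\frac{L(23r_j^2+r_j^2)}{2r_j}+\frac{2\sigma}{r_j}\le\frac{14\sigma}{r_j}\qquad(0\le j\le J).
\end{equation}
Until Step 4, fix $j\ge1$, write $\varrho=r_j$, and drop the index $j$ from $\omega,z,Q,\delta$. Since $q_{j-1,t}-q_{j,t}=\epsilon_{j-1,t}-\epsilon_{j,t}$, we get $\|\delta_t\|_4\le\frac{42}{60}\varrho/\sqrt N\le\varrho/\sqrt{2N}$. As $\delta_t$ is parallel to $v_t$ and $N\ge n^3$, it follows that
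\begin{equation}\label{eq:mom}
 \E[\delta_t\delta_t^\top\mid\mathcal F_t]\preceq\frac{\omega^2}{2N}I,\qquad
 \E\|\delta_t\|^4\le\frac{n^2\omega^4}{4N^2},\qquad
 \sum_t\E\Big(\frac{\|\delta_t\|}\omega\Big)^3\le1 .
\end{equation}
The choice of $r$ also gives
\begin{equation}\label{eq:drift}
 \E[\delta_t\mid\mathcal F_t]=\frac\gamma N(\beta_{j-1,t}-\beta_{j,t}),\qquad\text{where }\gamma=\frac{\varrho^2}{60Lr^2}.
\end{equation}
Define $D\ge0$ by $D^2=\frac1N\sum_t\E\|\beta_{j-1,t}-\beta_{j,t}\|^2$.

\emph{Step 2: resets.} Let $\mathcal N_z$ count the rounds with $\|z'\|>\varrho$, and let $\mathcal N_Q$ count those with $\|Q'\|>\omega^2$. Summing $\|z_{t+1}\|^2\le\|z_t+\delta_t\|^2-\varrho^2\mathbf 1\{\|z'\|>\varrho\}$ over $t$ gives
\[
 \varrho^2\,\E\mathcal N_z\le\sum_t\E\big[2\ip{z_t}{\delta_t}+\|\delta_t\|^2\big]\le2\varrho\gamma D+\varrho^2/2 .
\]

For a symmetric matrix $X$ with positive part $X_+$, let $\Psi(X)=\|X_+\|_F^2$. This is the squared distance from $X$ to the negative semidefinite cone, so $\Psi(X+V)\le\|X_++V\|_F^2$. Put
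\[
 X_t=Q_t-\frac{t\omega^2}{2N}I,\qquad V_t=\delta_t\delta_t^\top-\frac{\omega^2}{2N}I .
\]
By \eqref{eq:mom}, $\E[V_t\mid\mathcal F_t]\preceq0$ and $\E\|V_t\|_F^2\le n^2\omega^4/(2N^2)$. Hence
\[
 \E\Psi(X_t+V_t)\le\E\Psi(X_t)+n^2\omega^4/(2N^2).
\]
Without a reset, $X_{t+1}=X_t+V_t$. After any reset, $\Psi(X_{t+1})=0$. If $\|Q'\|>\omega^2$, then $\Psi(X_t+V_t)\ge\omega^4/4$. Summing over $t$ gives $\E\mathcal N_Q\le2n^2/N\le1$. Altogether, the expected number of resets is at most $2+2\gamma D/\varrho$.

\emph{Step 3: from one step length to the next.} Let $U_t=U_\varrho(z_t,3\omega^2I-Q_t)$. We claim that
\[
 U_{t+1}-U_t\le\ip{\beta_{j,t}}{\delta_t}+CL\varrho^2\big((\|\delta_t\|/\omega)^3+\mathbf 1\{\text{reset in round }t\}\big).
\]
Without a reset, $\|\delta_t\|^2\le\|Q'\|\le\omega^2$, and the claim follows from Lemma \ref{lem:ito} and \eqref{eq:beta}. With a reset, it follows from $|U_t|,|U_{t+1}|\le CL\varrho^2$ and $|\ip{\beta_{j,t}}{\delta_t}|\le CL\varrho^2\|\delta_t\|/\omega$, since $u\le1+u^3$ for $u\ge0$.

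Sum the claim over $t$ and take expectations. Use \eqref{eq:mom}, \eqref{eq:drift}, Step 2 and the identity
\[
 2\ip{\beta_{j,t}}{\beta_{j-1,t}-\beta_{j,t}}=\|\beta_{j-1,t}\|^2-\|\beta_{j,t}\|^2-\|\beta_{j-1,t}-\beta_{j,t}\|^2 .
\]
The result is
\[
 -CL\varrho^2\le\E[U_N-U_0]\le\frac\gamma2(\mathcal E_{j-1}-\mathcal E_j-D^2)+CL\varrho^2+CL\varrho\gamma D .
\]
Since $L\varrho^2/\gamma=60L^2r^2$ and $\varrho\le r$, we obtain
\[
 \mathcal E_j\le\mathcal E_{j-1}+CL^2r^2+(CL\varrho D-D^2)\le\mathcal E_{j-1}+CL^2r^2 .
\]
Therefore $\mathcal E_J\le CJL^2r^2$.

\emph{Step 4: the output.} We have $\widehat g-g=\frac1N\sum_tA_t$, where
\[
 A_t=n\epsilon_{J,t}v_t+(nv_tv_t^\top-I)(g-\widetilde g),\qquad\E[A_t\mid\mathcal F_t]=\beta_{J,t}.
\]
By \eqref{eq:rem} and $Lr^2\le\sigma$, $\E\|\widetilde g-g\|^2\le Cn\sigma^2/r^2$. Together with $\E(nv_tv_t^\top-I)^2=(n-1)I$ and \eqref{eq:eps}, this gives $\E\|A_t\|^2\le Cn^2\sigma^2/r^2$. The vectors $A_t-\beta_{J,t}$ are martingale differences, so
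\begin{equation}\label{eq:out}
 \E\|\widehat g-g\|^2\le2\mathcal E_J+\frac{Cn^2\sigma^2}{Nr^2}=2\mathcal E_J+CL^2r^2 .
\end{equation}
Finally, $J\le C\log n$ and $L^2r^2=nL\sigma/\sqrt N\le CnL\sigma\sqrt{J/m}$.
\end{proof}

\subsection{Estimating Gradient from Noisy Values: a Lower Bound}

The analysis above loses a factor $J$ by adding the errors of $J$ scales, and a factor $\sqrt J$ by dividing the queries among them. We now show that both losses are real. Put $d=n-1$ and write $x=(x_0,y)\in\R\times\R^d$.

The first lemma produces almost flat manifolds on which $F$ is prescribed exactly. The term $k$ below needs a second derivative bound only along lines through the origin.

\begin{lemma}\label{lem:real}
Let $u,k\in C_c^\infty(\R^n)$ and $L_0>0$. Suppose that $k$ vanishes near the axis $y=0$, and that for all $x$,
\[
 \|\nabla^2u(x)\|\le L_0,\qquad|x^\top\nabla^2k(x)x|\le L_0\|y\|^2,\qquad\int_\R k(s,y)\,ds=0 .
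\]
Then for all small $\tau>0$ there is a complete metric on $\R^n$, Euclidean near $0$ and with sectional curvature $O(\tau)$, and there is a $3L_0$-smooth function $f$, such that
\[
 f(\Exp_0(x))=x_0/\tau+u(x)+k(x)\qquad\text{for all }x\in\R^n .
\]
This holds uniformly if $u$ and $k$ depend smoothly on a parameter in a compact set and satisfy the support conditions uniformly.
\end{lemma}

\begin{proof}
The function $\lambda(x)=x^\top\nabla^2k(x)x/\|y\|^2$ lies in $C_c^\infty$, vanishes near the axis, and satisfies $|\lambda|\le L_0$. Let $\bar k(y)=\int k(s,y)\,ds$. Integration by parts gives
\[
 \|y\|^2\int\lambda(s,y)\,ds=2\bar k-2\ip y{\nabla\bar k}+y^\top\nabla^2\bar k\,y=0 .
\]
So $\Lambda(x)=\int_{-\infty}^{x_0}\lambda(s,y)\,ds$ has compact support. Take the metric
\[
 dx_0^2+(1+2\tau\Lambda(x))\|dy\|^2 .
\]
For small $|\tau|$ it is complete, and its Christoffel symbols and curvature are $O(\tau)$. Its geodesics satisfy $\ddot x_0=\tau\lambda\|\dot y\|^2$. Hence the Hessian of $x_0/\tau$ has norm at most $L_0+O(\tau)$.

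Let $E_\tau$ be the exponential map at $0$. It is smooth in $(\tau,x)$, and $E_0$ is the identity. Let $\Lambda$ be supported in the ball of radius $R$. For small $|\tau|$, every unit speed geodesic from $0$ is outside this ball and moving outwards at time $2R$. So for $t\ge2R$ and unit $v$, the point $E_\tau(tv)$ is affine in $t$, with coefficients smooth in $(\tau,v)$. It follows that
\[
 E_\tau(x)=x+\tau X(x)+\tau^2W_\tau(x),
\]
where the first and second derivatives of $X$ and $W_\tau$ are bounded on all of $\R^n$, uniformly in $\tau$. In particular, $E_\tau$ is a diffeomorphism for small $\tau$.

The geodesic equation identifies the $x_0$-component of $X$:
\[
 X_0(x)=\int_0^1(1-t)\lambda(tx)\|y\|^2dt=\int_0^1(1-t)\frac{d^2}{dt^2}k(tx)\,dt=k(x).
\]
Now define
\[
 f=(x_0/\tau+u+k)\circ E_\tau^{-1}=x_0/\tau+(u-\tau W_{\tau,0})\circ E_\tau^{-1}.
\]
By the chain rule, the Hessian of the last term has norm at most $L_0+O(\tau)$. So $f$ is $3L_0$-smooth for small $\tau$. Every estimate above is uniform in a compact parameter.
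\end{proof}

We next hide one vector at each of about $\log n$ scales. Let $d$ be large, $H=\lfloor\frac14\log_2d\rfloor$, and $\nu_j=2^{-j}$ for $1\le j\le H$. Write $\hat y=y/\|y\|$, with $\hat 0=0$. For $w=(w_1,\dots,w_H)\in(\R^d)^H$, define
\begin{align*}
 \pi_j(t)&=t\big(\eta(t/H)-\eta(t/\nu_j)\big),&
 k_j(y)&=-\ip{w_j}{\hat y}\,\eta\big(\ip{w_j}{\hat y}/\nu_j\big)\,\pi_j(\|y\|),\\
 a_j(y)&=\eta(\|y\|/\nu_j)\,y,&
 F_j(y)&=\ip{w_j}y\,\eta(\|y\|/H)+k_j(y).
\end{align*}
Let $F_w=\sum_jF_j$. Its gradient at $0$ is $g_w=\sum_jw_j$. Directly from the definitions,
\begin{equation}\label{eq:hide}
 |F_j(y)-\ip{w_j}{a_j(y)}|\le2H\|w_j\|\,\mathbf 1\{|\ip{w_j}{\hat y}|>\nu_j\}.
\end{equation}
Thus a query sees $w_j$ only if it is short, or if it is already correlated with $w_j$. Let $\mathcal W=\{w:\max_j\|w_j\|\le2\}$.

\begin{lemma}\label{lem:info}
There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, $m\ge1$ and $\sigma_0^2=192m/(Hd^2)$. For every algorithm that makes $m$ adaptive queries to $F_w$ with independent $\mathcal N(0,\sigma_0^2)$ noise, there is $w\in\mathcal W$ with $\E\|\widehat g-g_w\|^2\ge H/192$.
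\end{lemma}

\begin{proof}
Draw $w_j\sim\mathcal N(0,I/d)$ independently. Let $\PP$ be the joint law of $w$ and the transcript, which includes the random seed of the algorithm. Denote the queries by $y_1,\dots,y_m$, and write $a_{j,t}=a_j(y_t)$. Call $j$ \emph{closed at time $t$} if
\begin{equation}\label{eq:closed}
 \sum_{i\le t}\frac{\|a_{j,i}\|^2}{\nu_j^2}\le\frac{12m}H,
 \qquad\text{or equivalently}\qquad
 \sum_{i\le t}\frac{\|a_{j,i}\|^2}{\sigma_0^2}\le\frac{d^2\nu_j^2}{16}.
\end{equation}
This is decided before the $t$-th answer, and it implies that $j$ was closed at all earlier times. Since $\sum_j\|a_j(y)\|^2/\nu_j^2\le16/3<6$ for every $y$, at least $H/2$ indices are closed at time $m$.

Define a second law $\PP^0$ with the same prior and the same algorithm. Under $\PP^0$, the term $F_j(y_t)$ in the $t$-th answer is replaced by $\ip{w_j}{a_{j,t}}$ for each $j$ that is closed at time $t$.

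\emph{Step 1: the two laws are close.} Work under $\PP^0$, fix $j$, and condition on the seed and on all $w_i$ with $i\ne j$. While $j$ is closed, the answers form a Gaussian linear model for $w_j$. The posterior of $w_j$ after $t$ answers is then $\mathcal N(\mu_t,\Sigma_t)$, where
\[
 \Sigma_t=(dI+S_t)^{-1},\qquad S_t=\sigma_0^{-2}\sum_{i\le t}a_{j,i}a_{j,i}^\top .
\]
Freeze $\mu_t$ and $\Sigma_t$ at the last time $j$ is closed, counting $t=0$ as such a time. Given the past, $\mu_t-\mu_{t-1}$ has law $\mathcal N(0,\Sigma_{t-1}-\Sigma_t)$. So with $V_t=I/d-\Sigma_t$, we have
\[
 \E^0\exp\big(\ip\zeta{\mu_t}-\tfrac12\zeta^\top V_t\zeta\big)=1\qquad\text{for every }\zeta\in\R^d .
\]
Integrating over $\zeta\sim\mathcal N(0,dI)$ gives
\[
 \E^0\Big[\det(I+dV_t)^{-1/2}\exp\big(\tfrac12\mu_t^\top(V_t+I/d)^{-1}\mu_t\big)\Big]=1 .
\]
Here $0\preceq V_t\preceq I/d$. Also $\tr V_t\le\nu_j^2/16$, by \eqref{eq:closed} and the inequality $(dI+S)^{-1}\succeq I/d-S/d^2$ for $S\succeq0$. Hence $\E^0e^{d\|\mu_t\|^2/4}\le e^{d\nu_j^2/32}$, and therefore
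\[
 \PP^0(\|\mu_t\|>\nu_j/2)\le e^{-d\nu_j^2/32}.
\]
If $j$ is closed at time $t$, then given the past, $\ip{w_j-\mu_{t-1}}{\hat y_t}$ is a centered Gaussian of variance at most $1/d$. Since $d\nu_j^2\ge\sqrt d$, we conclude that
\[
 \PP^0\big(j\text{ is closed at time }t,\ |\ip{w_j}{\hat y_t}|>\nu_j\big)\le3e^{-\sqrt d/32}.
\]
The chain rule for relative entropy, \eqref{eq:hide} and the Cauchy--Schwarz inequality now give
\[
 \mathrm{KL}(\PP^0\,\|\,\PP)\le\frac m{2\sigma_0^2}\cdot CH^4e^{-\sqrt d/64}\le CH^5d^2e^{-\sqrt d/64}.
\]
This tends to $0$ as $d\to\infty$, uniformly in $m$ and in the algorithm.

\emph{Step 2: the error under $\PP^0$.} Condition on the transcript and on the vectors $w_j$ whose indices are not closed at time $m$. The remaining $H'\ge H/2$ vectors enter every answer linearly. They are therefore jointly Gaussian with covariance $(dI+S)^{-1}$, where $S\succeq0$ and, by \eqref{eq:closed}, $\tr S\le d^2\sum_j\nu_j^2/16\le d^2/48$.

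The map $T$ that adds these vectors satisfies $TT^\top=H'I$. So the conditional covariance of $g_w$ has trace at least
\[
 \tr\big(T(I/d-S/d^2)T^\top\big)\ge H'(1-1/48)\ge H/4 .
\]
Every Gaussian vector $X$, centered or not, satisfies $\E\|X\|^4\le3(\E\|X\|^2)^2$. The Paley--Zygmund inequality, applied conditionally to $X=\widehat g-g_w$, gives $\PP^0(\|\widehat g-g_w\|^2\ge H/8)\ge1/12$.

Finally, $\PP(w\notin\mathcal W)\le He^{-cd}$. By Step 1 and Pinsker's inequality, $\PP(\|\widehat g-g_w\|^2\ge H/8,\ w\in\mathcal W)\ge1/24$ for $d\ge d_0$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bounds.} For $K>0$, use Theorem \ref{thm:alg}. For $K=0$, run Algorithm \ref{alg} with $J=0$. Proposition \ref{prop:jacobi} gives $\mathcal E_0\le L^2r^2$, and \eqref{eq:out} gives $\mathcal R_0\le CnL\sigma/\sqrt m$.

\emph{Lower bound for $K=0$.} We use Assouad's method \cite{Tsy} with Gaussian noise. For $\varepsilon\in\{\pm1\}^n$, let $f_\varepsilon(x)=\alpha\ip\varepsilon x\eta(\|x\|/\ell)$ on $\R^n$. This function is $L$-smooth if $\alpha=cL\ell/\sqrt n$. The relative entropies between the transcript for $\varepsilon$ and the transcripts for its $n$ neighbors add up to at most $8m\alpha^2\ell^2/\sigma^2$. Choose $\ell$ so that this equals $n/2$.

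By Pinsker's inequality, the average total variation distance between neighbors is at most $1/2$. For uniform $\varepsilon$, any estimator thus gets at least $n/4$ signs wrong in expectation. Hence $\mathcal R_0\ge n\alpha^2/4\ge cnL\sigma/\sqrt m$.

\emph{Lower bound for $K>0$.} Since $\mathcal R_K\ge\mathcal R_0$, we may assume $d\ge d_0$. Fix $\chi\in C_c^\infty(\R)$ with $\chi(0)=1$, $|\chi|\le1$ and $\int\chi=0$. For $w\in\mathcal W$, put
\[
 u(x)=\chi(x_0/H)\ip{g_w}y\,\eta(\|y\|/H),\qquad k(x)=\chi(x_0/H)\,k_w(y),\qquad k_w=\sum_jk_j .
\]
We check the hypotheses of Lemma \ref{lem:real}. Since $\|g_w\|\le2H$, we have $\|\nabla^2u\|\le C$. For a unit vector $v\in\R^d$ and $t\ge0$,
\[
 \Big|\frac{d^2}{dt^2}k_w(tv)\Big|\le\sum_j2\nu_j|\pi_j''(t)|\le C\sum_j\Big(\mathbf 1\{\nu_j\le t\le2\nu_j\}+\frac{\nu_j}H\Big)\le C .
\]
Since $k_w$ vanishes for $\|y\|\le\nu_H$, each of $|k_w|$, $|\ip y{\nabla k_w}|$ and $|y^\top\nabla^2k_w\,y|$ is at most $C\|y\|^2$. The product rule gives $|x^\top\nabla^2k(x)x|\le C\|y\|^2$. The integral condition follows from $\int\chi=0$.

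Lemma \ref{lem:real} thus applies, with one small $\tau$ for all $w\in\mathcal W$. It gives $C_1$-smooth functions, for an absolute constant $C_1$, such that
\[
 F(x)=x_0/\tau+\chi(x_0/H)F_w(y),\qquad g=(1/\tau,g_w).
\]
Since $|\chi|\le1$, a query to $F$ with $\mathcal N(0,\sigma_0^2)$ noise can be simulated from one such query to $F_w$, by scaling the answer and adding $x_0/\tau$ and independent noise. By Lemma \ref{lem:info}, every estimator has mean squared error at least $H/192$ on one of these instances.

Now multiply lengths by $\ell$ and function values by $L\ell^2/C_1$, where $\ell^2=C_1\sigma/(L\sigma_0)$. The functions become $L$-smooth and the noise level becomes $\sigma$. Since $\ell$ does not depend on $\tau$, the curvature lies in $[-K,K]$ if $\tau$ was chosen small enough. Squared errors are multiplied by $L\sigma/(C_1\sigma_0)$. Therefore
\[
 \mathcal R_K\ge\frac H{192}\cdot\frac{L\sigma}{C_1\sigma_0}\ge\frac{c\,dH^{3/2}L\sigma}{\sqrt m}\ge\frac{c\,n(\log n)^{3/2}L\sigma}{\sqrt m}.\qedhere
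\]
\end{proof}

\section{Conclusion}

We found the exact constant in the gradient estimation theorem of \cite{WHL}, and the order of the worst bias as a function of the curvature. By moving the GW kernel, we lowered the dimension factor in the mean squared error to $n(\log n)^{3/2}$ on every complete manifold, and we showed that this factor is optimal.

Two questions remain open. First, the upper bound needs $m\ge6n^3\log_2n$, and we do not know the optimal rate for smaller $m$. Second, the lower bound for $K>0$ uses large gradients and a metric that is not given to the estimator. If the whole metric is known, our results determine the worst-case rate only up to the factor $(\log n)^{3/2}$.

\end{document}
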